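# Noise Tolerance Cannot Be Boosted: A Computational Order of Corruptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss correction shows that many corruptions of a learning problem can be undone statistically. We ask when they can be undone in polynomial time. Say that a Markov kernel $\lambda$ *can replace* a kernel $\kappa$ if every class that is efficiently learnable from $\kappa$-corrupted examples is efficiently learnable from $\lambda$-corrupted ones. Assuming indistinguishability obfuscation and injective pseudorandom generators, we obtain three results in the distribution-free PAC model.

First, for every rational $\eta^*\in(0,1/2]$, some class is efficiently learnable under random classification noise of each rate below $\eta^*$, yet not even weakly learnable at rate $\eta^*-n^{-a}$, for any $a>0$. This gives a negative answer to Kearns's question of whether noise tolerance can be boosted. Second, for non-degenerate label corruptions, $\lambda$ can replace $\kappa$ exactly when $\kappa$ is a garbling of $\lambda$ up to discarding examples and reweighting labels. Third, for independent corruptions of the attributes, the order is exactly Blackwell's. If only the number of examples is limited, it is instead the less-noisy order.

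**Keywords:** learning theory, Markov kernels, noisy data, comparison of experiments, obfuscation

## 1. Introduction

A learner rarely sees the distribution on which it will be tested. Labels are flipped, attributes are lost, and one source of data must often stand in for another. It is therefore important to know which corruptions can be mitigated, and which of two corruptions is worse.

Iacovissi, Lu and Williamson (2026) organize corruptions as Markov kernels and study their mitigation at the level of distributions. They leave open the comparison of corruptions by severity, the passage to finite samples, and the role of the optimization algorithm. For labels, the sample-level picture is reassuring: an invertible corruption admits an unbiased corrected loss, which changes the usual generalization bounds by a constant factor (Natarajan et al., 2013; van Rooyen and Williamson, 2018). However, nothing guarantees that this loss can be minimized efficiently.

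The computational picture has been unclear even for random classification noise, where each binary label is flipped with probability $\eta$ (Angluin and Laird, 1988). Statistical query algorithms tolerate every constant $\eta<1/2$ (Kearns, 1998). So does the algorithm of Blum, Kalai and Wasserman (2003) for short parities, while general parities are believed to tolerate no constant rate. We know of no earlier class with a threshold in between. Blum et al. (2003, Section 3.3) record Kearns's open question of whether noise tolerance can in general be boosted.

We show that it cannot, and we characterize when one corruption can be exchanged for another.

### 1.1 Motivations, Approach, and Contributions

Table 1 summarizes the results.

*Table 1: When can $\lambda$ replace $\kappa$? Here $\kappa$ has distinct rows and, for labels, $\lambda$ has positive entries. The last column uses Assumption 2.*

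| Corruption acts on | Polynomially many examples | Polynomial time |
|---|---|---|
| The label | whenever $\lambda$ has distinct rows (classical) | iff $\kappa=D\lambda G$, with $D$ positive diagonal and $G\ge0$ |
| Each attribute | iff $\lambda$ is less noisy than $\kappa$ | iff $\kappa=\lambda G$, with $G$ a Markov kernel |

**C1 A Noise Hierarchy.** Every increase in the rate of random classification noise strictly shrinks the family of efficiently learnable classes. Tolerating all constant rates also does not imply tolerating the rate $1/2-n^{-a}$, which is the case discussed by Blum et al. (Theorem 9).

**C2 The Order of Label Corruptions.** One can always discard examples and relabel the rest at random, according to their observed labels. If this does not turn $\lambda$ into $\kappa$, then $\lambda$ cannot replace $\kappa$ by any efficient method (Theorem 10). For binary labels the order is total, and a single odds ratio measures severity (Corollary 11).

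**C3 The Two Orders of Attribute Corruptions.** For attributes, the computational order is that of Blackwell (1953), and the statistical order is that of Körner and Marton (1977) (Theorem 12).

All the computational separations come from one construction. Each instance carries an obfuscated program, which reveals the target when given sufficiently accurate guesses about sufficiently many examples.

**Closest work.** Ishai, Korb, Lou and Sahai (2022) used an ideally obfuscated accuracy test to show that computational wiretap coding is governed by garbling. Ishai, Jain, Lou, Sahai and Zhandry (2023) obtained this for binary inputs from indistinguishability obfuscation. We take from these works the accuracy test, and the idea of disabling it by list decoding against an injective generator. We also use punctured programming (Sahai and Waters, 2014), and we place public parameters in each instance as Bun and Zhandry (2016) do.

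Learning adds two difficulties. A wiretapper receives one block of fixed length, whereas a learner may draw far more examples than the program has gates. Moreover, distribution-free learning forces the program to accept *any* large set of distinct examples, so the learner can choose which ones to submit. Section 3 overcomes both.

Blanc, Huang, Malkin and Servedio (2025) make a computational comparison of two adversarial noise models. They prove equivalence in the distribution-free setting and a separation for a fixed distribution.

## 2. Technical Background

### 2.1 Markov Kernels

A Markov kernel $\kappa\colon Z\rightsquigarrow V$ between finite sets is a row-stochastic matrix. Fixed kernels are known to the learner, have rational entries, and have at least two rows. Given also $\lambda\colon Z\rightsquigarrow W$, we say that:

- $\kappa$ is a *garbling* of $\lambda$ if $\kappa=\lambda G$ for a Markov kernel $G$;
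- $\kappa$ is a *reweighted garbling* of $\lambda$ if $\kappa=D\lambda G$, where $D$ is diagonal with positive diagonal and $G$ is entrywise nonnegative;
- $\lambda$ is *less noisy* than $\kappa$ if $I(\mathsf A;\mathsf W)\ge I(\mathsf A;\mathsf V)$ for every finite-valued pair $(\mathsf A,\mathsf Z)$, where $\mathsf V$ and $\mathsf W$ are obtained from $\mathsf Z$ through $\kappa$ and $\lambda$.

### 2.2 Learning under Corruption

A class $\mathcal C=(\mathcal C_n)$ consists of sets of functions $Z^n\to Y$, for infinitely many lengths $n$. A clean example is $(x,c(x))$, where $c\in\mathcal C_n$ and $x$ is drawn from a distribution $\mu$. A *label corruption* applies a kernel to $c(x)$. An *attribute corruption* applies a kernel independently to every coordinate of $x$.

**Definition 1.** A class is *statistically learnable* under a corruption if some learner has the following guarantee for all $n,c,\mu,\varepsilon$. From $\mathrm{poly}(n,1/\varepsilon)$ independent corrupted examples, it outputs with probability at least $0.9$ a function $h$ with $\mu(h\ne c)\le\varepsilon$. The class is *efficiently learnable* if the learner also runs in time $\mathrm{poly}(n,1/\varepsilon)$ and outputs $h$ as a circuit.

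We say that $\lambda$ *can replace* $\kappa$ efficiently (or statistically) if every class that is learnable in that sense under $\kappa$ is so under $\lambda$.

The constant $0.9$ is immaterial. Among $r$ independent runs, three quarters have error at most $\varepsilon$ with probability $1-e^{-\Omega(r)}$. The plurality vote of all the runs then has error at most $4\varepsilon$.

### 2.3 Cryptographic and Coding Tools

We write $k$ for the security parameter. The symbol $\approx$ means that circuits of size $\mathrm{poly}(k)$ distinguish two distributions with only negligible advantage.

**Assumption 2.** The following exist.

1. An indistinguishability obfuscator $\mathcal O$. It runs in time $\mathrm{poly}(k,|C|)$ and always preserves the function computed by the circuit $C$. It satisfies $\mathcal O(C)\approx\mathcal O(C')$ whenever $C,C'$ have the same polynomial size and compute the same function.
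2. An injective pseudorandom generator $\mathrm{PRG}\colon\{0,1\}^k\to\{0,1\}^{2k}$.

These are the assumptions of Ishai et al. (2023). Obfuscation follows from well-studied hardness assumptions (Jain, Lin and Sahai, 2021), and the generator from any one-way permutation.

The generator yields *puncturable pseudorandom functions* (see Sahai and Waters, 2014). The key of such a function $F$ can be punctured at any point $u$. The punctured key evaluates $F$ everywhere else, and given this key, $F(u)$ is indistinguishable from uniform.

**Lemma 3.** Let $\mathbb F$ be a finite field with $|\mathbb F|\ge k$. Consider a multiset of at most $T$ points of $\mathbb F^2$, with multiplicities at most $B$. In time $\mathrm{poly}(T,|\mathbb F|)$ one can list all polynomials of degree less than $k$ whose graph contains more than $\sqrt{kTB}$ of the points, counted with multiplicity.

*Proof.* For a set $S\subseteq\mathbb F^2$, Guruswami and Sudan (1999) list in time $\mathrm{poly}(|S|,|\mathbb F|)$ all such polynomials that pass through more than $\sqrt{k|S|}$ points of $S$. Apply this to each set $S_l$ of points with multiplicity at least $l$, for $1\le l\le B$. A polynomial missed by all these lists contains at most $\sum_l\sqrt{k|S_l|}\le\sqrt{kTB}$ points of the multiset. ∎

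## 3. A Lock Opened by Corrupted Data

### 3.1 Construction

The parameters are an integer $K\ge3$ and a fourth power $k$. Let $M$ be the least power of two with $M\ge k^{2^{K+1}}$, and let $\mathbb F$ be the field of size $M$. Put
$$U=\mathbb F^K,\qquad N=|U|=M^K,\qquad T=M^2,\qquad \delta=k^{-1/4}.$$
Elements of $U$ are called *tags*. We only use pairs $(K,k)$ with $N\le2^{\sqrt k}$. For each $K$ this allows all large $k$, and for each $k$ only finitely many $K$.

A circuit is *small* if its size is $M^{O(1)}$, with an exponent **independent of $K$**. The successful learner will run in time polynomial in $M$. Taking $K$ large will put the number of tags beyond the reach of any given polynomial-time learner.

**Definition 4.** A *game* consists of a sampler $\mathrm{Gen}\colon\{0,1\}^k\to\mathcal Y$ and a rational-valued score $\mathrm{Sc}\colon\mathcal Y\times\{0,1\}^k\to[-1,1]$, both circuits of size at most $M$. We write $\mathsf Y$ for the output of $\mathrm{Gen}$ on a uniform input.

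The *lock* of a table $y\in\mathcal Y^U$ takes tags $u_1,\dots,u_T$, guesses $v_1,\dots,v_T$, and a query tag $u$. It returns
$$L_y(\vec u,\vec v,u)=\begin{cases}y_u&\text{if the }u_t\text{ are distinct and }\frac1T\sum_t\mathrm{Sc}(y_{u_t},v_t)\ge\delta,\\ \bot&\text{otherwise.}\end{cases}$$

Draw a puncturable pseudorandom function $F\colon U\to\{0,1\}^k$, and set
$$y_u=\mathrm{Gen}(F(u)),\qquad \Lambda=\mathcal O(L_y).$$
Every circuit that we obfuscate is small, and we pad them all to one common size. Hence $\Lambda$ is small too.

Later we will encode $\Lambda$ in instances of length
$$n=M^{e_1}+k^2+K,\tag{1}$$
where $e_1$ is a large integer independent of $K$. This length determines $(K,k)$, and $M\le n\le M^{e_1+1}$.

The next definition describes observations that do not allow a good score on a single example.

**Definition 5.** Let $\mathrm{Cor}\colon\mathcal Y\rightsquigarrow\mathcal W$ be a kernel that polynomial-size circuits can sample up to negligible error. It is *blind* for the game if there are circuits $\mathrm{Obs}$ and $\mathrm{Hid}$ of size at most $M$ such that, for independent uniform $a,j\in\{0,1\}^k$:

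- **(B1)** $(\mathrm{Hid}(a,j),\mathrm{Obs}(a))$ is negligibly close in total variation to $(\mathsf Y,\mathrm{Cor}(\mathsf Y))$;
- **(B2)** $\mathbb E_j\,\mathrm{Sc}(\mathrm{Hid}(a,j),v)\le\delta/4$ for every $a$ and $v$.

Thus $\mathrm{Obs}$ samples the observation first, and $\mathrm{Hid}$ applies the Bayesian inverse of the corruption. In our applications all four circuits have size $O(k^3)$. We drop the finitely many parameter pairs for which this exceeds $M$.

### 3.2 Blind Observations Do Not Open the Lock

**Theorem 6.** Suppose Assumption 2 holds. Fix $K$, let $\mathrm{Cor}$ be blind, and let $u^*$ be any tag. Draw $w_u\sim\mathrm{Cor}(y_u)$ independently for all $u\ne u^*$. Then, as $k\to\infty$,
$$\big(\Lambda,(w_u)_{u\ne u^*},y_{u^*}\big)\approx\big(\Lambda,(w_u)_{u\ne u^*},\mathsf Y\big),$$
where $\mathsf Y$ is independent of everything else.

*Proof.* We change the left-hand triple by indistinguishable steps. The aim is a description of the table in which every accepted input reveals a secret $s$, while the observations do not depend on $s$.

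For $s\in\{0,1\}^k$, let $f_s\in\mathbb F[z]$ be the polynomial of degree less than $k$ whose coefficients are the bits of $s$.

**Step 1: rejecting concentrated sets of tags.** Draw independent uniform $s_1,\dots,s_{K-1}\in\{0,1\}^k$. Define $\varphi_i\colon U\to\mathbb F^{K-i}$ by $\varphi_0(u)=u$ and
$$\varphi_{i-1}(u)=(z_1,z_2,z_3,\dots)\quad\Longrightarrow\quad\varphi_i(u)=(z_1+f_{s_i}(z_2),z_3,\dots).$$
Call $\varphi(u)=\varphi_{K-1}(u)\in\mathbb F$ the *slot* of $u$.

Let $B_0=1$ and $B_i=\sqrt{kTB_{i-1}}$. By induction, $B_i/T\le kT^{-2^{-i}}$. Since $T\ge k^{2^{K+2}}$,
$$B_{K-1}\le T/k^7.\tag{2}$$
An input is *$i$-spread* if, for each $l\le i$, no value of $\varphi_l$ is shared by more than $B_l$ of $u_1,\dots,u_T$. Let $L^i_y$ agree with $L_y$ on $i$-spread inputs and return $\bot$ elsewhere. Then $L^0_y=L_y$. We show that $\mathcal O(L_y^{i-1})$ can be replaced by $\mathcal O(L_y^i)$.

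For an $(i-1)$-spread input, let $\mathcal S$ be the set of values of $s_i$ for which it fails to be $i$-spread. A small circuit can compute $\mathcal S$ from $s_1,\dots,s_{i-1}$, as follows.

Suppose that more than $B_i$ tags receive the value $(\beta,z_3,\dots)$. Take all tags of the input whose $\varphi_{i-1}$-value $(z_1,z_2,z_3,\dots)$ has this tail $(z_3,\dots)$, and form the points $(z_2,\beta-z_1)$. Their multiplicities are at most $B_{i-1}$, and more than $B_i=\sqrt{kTB_{i-1}}$ of them lie on the graph of $f_{s_i}$. It therefore suffices to run Lemma 3 for each of the at most $MT$ choices of $\beta$ and tail, and to check the candidates.

For $\tau\in\{0,1\}^{2k}$, let $Q_\tau$ act as $L_y^{i-1}$, except that it returns $\bot$ when $\tau\in\mathrm{PRG}(\mathcal S)$. A uniform $\tau$ lies outside the image of $\mathrm{PRG}$ with probability $1-2^{-k}$, and then $Q_\tau$ computes $L_y^{i-1}$. For $\tau=\mathrm{PRG}(s_i)$, injectivity shows that $Q_\tau$ computes $L^i_y$. Hence
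$$\mathcal O(L_y^{i-1})\approx\mathcal O(Q_{\rm uniform})\approx\mathcal O(Q_{\mathrm{PRG}(s_i)})\approx\mathcal O(L_y^i).$$
This holds jointly with the rest of the triple, which is independent of $s_i$. After $K-1$ rounds, the program is $\mathcal O(L_y^{K-1})$.

**Step 2: an inner code.** We claim that a small circuit $g\colon U\times\mathbb F\to\{0,1\}^k$ has the following property. For any distinct tags $u_1,\dots,u_{k^2}$ and any strings $a_t,j_t,v_t\in\{0,1\}^k$, fewer than $k^2$ elements $\sigma\in\mathbb F$ satisfy
$$\frac1{k^2}\sum_{t=1}^{k^2}\mathrm{Sc}\big(\mathrm{Hid}(a_t,j_t\oplus g(u_t,\sigma)),v_t\big)\ge\frac\delta2.\tag{3}$$

Since $NM\le2^k$, we can embed $U\times\mathbb F$ in the field of size $2^k$. Let $g$ be a random polynomial of degree less than $k^4$ over that field. Any $k^4$ of its values are independent and uniform.

Fix the tags, the strings, and $k^2$ distinct values of $\sigma$. The resulting $k^4$ scores are independent, with means at most $\delta/4$ by (B2). By Hoeffding's inequality, all these $\sigma$ satisfy (3) with probability at most
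$$\exp(-k^4\delta^2/32)=\exp(-k^{7/2}/32).$$
There are at most $(N2^{3k}M)^{k^2}\le2^{4k^3}$ choices to consider. A suitable $g$ therefore exists for large $k$, and we fix one.

**Step 3: describing the table by Bayesian inversion.** Draw a uniform $s\in\{0,1\}^k$ and independent puncturable pseudorandom functions $A,J\colon U\to\{0,1\}^k$. For $u\ne u^*$ define
$$w'_u=\mathrm{Obs}(A(u)),\qquad y'_u=\mathrm{Hid}\Big(A(u),\,J(u)\oplus g\big(u,f_s(\varphi(u))\big)\Big).\tag{4}$$
Let $y'_{u^*}$ be an independent copy of $\mathsf Y$, stored explicitly. We replace $(y,w)$ by $(y',w')$ throughout the triple, including inside the lock.

Order the tags. In hybrid $i$, use primed values at the first $i$ tags and the original values elsewhere. The lock of this table is small. It stores only the keys, the secrets, $g$, the index $i$, and the entry at $u^*$.

Hybrids $i-1$ and $i$ differ only at the $i$-th tag $u$. Make the following two changes in both of them.

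1. Puncture $F,A,J$ at $u$ and store the table entry at $u$ explicitly. This preserves the function computed by the lock, so its obfuscation changes indistinguishably. The two hybrids now use the same circuit, apart from the stored entry.
2. Replace $F(u),A(u),J(u)$ by independent uniform strings. This is indistinguishable because only punctured keys remain.

The entry and the observation at $u$ are now independent of the remaining randomness. Their joint law is that of $(\mathsf Y,\mathrm{Cor}(\mathsf Y))$ in one hybrid. In the other it is that of $(\mathrm{Hid}(a,j),\mathrm{Obs}(a))$, because the uniform string $J(u)$ absorbs the shift in (4). These laws are negligibly close by (B1). If $u=u^*$, there is no observation, and the entry is a fresh copy of $\mathsf Y$ in both hybrids.

For fixed $K$, there are $N=\mathrm{poly}(k)$ hybrids. The triple is therefore indistinguishable from
$$\big(\mathcal O(L^{K-1}_{y'}),\,(w'_u)_{u\ne u^*},\,y'_{u^*}\big).\tag{5}$$
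Only its first component depends on $s$.

**Step 4: every accepted input reveals $s$.** Consider a $(K-1)$-spread input. Remove $u^*$ from its tags if present, sort the others by slot, and divide each slot into groups of $k^2$ tags. At most $Mk^2\le\delta T/4$ tags are left out, counting $u^*$.

For each group, test (3) for every $\sigma\in\mathbb F$, using the submitted guesses and $a_t=A(u_t)$, $j_t=J(u_t)$. Whenever the test passes, add the point $(\alpha,\sigma)$ to a multiset, where $\alpha$ is the slot of the group. This computation does not use $s$. By Step 2, the multiset has at most $T$ points. By (2), a slot contains at most $T/k^9$ groups, which bounds the multiplicities.

Now suppose that $L^{K-1}_{y'}$ accepts the input. The grouped tags then have total score at least $3\delta T/4$. Groups with average score below $\delta/2$ contribute at most $\delta T/2$, and each other group contributes at most $k^2$. So at least $\delta T/(4k^2)$ groups have average score at least $\delta/2$.

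By (4), each of these groups adds the point $(\alpha,f_s(\alpha))$. Moreover,
$$\frac{\delta T}{4k^2}>\frac T{k^4}=\sqrt{kT\cdot T/k^9}.$$
Lemma 3 thus produces a list containing $s$, by a small circuit that does not contain $s$.

Define $R_\tau$ as follows. It returns $\bot$ on inputs that are not $(K-1)$-spread, and otherwise computes this list. If a listed $s'$ satisfies $\mathrm{PRG}(s')=\tau$, it evaluates the lock in (5) with $s'$ in place of $s$. If none does, it returns $\bot$.

By the list property and injectivity, $R_{\mathrm{PRG}(s)}$ computes $L_{y'}^{K-1}$, so we may obfuscate it instead. The triple now depends on $s$ only through $\mathrm{PRG}(s)$, which we replace by a uniform $\tau$. With probability $1-2^{-k}$, the circuit $R_\tau$ then always returns $\bot$, and we replace it by the constant circuit. We have reached
$$\big(\mathcal O(\bot),(w'_u)_{u\ne u^*},y'_{u^*}\big),$$
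whose last component is an independent copy of $\mathsf Y$. Resampling the last component preserves indistinguishability. Both triples in the theorem are therefore indistinguishable from this one. ∎

**Corollary 7.** In the setting of Theorem 6, let $u_0,\dots,u_t$ be independent uniform tags, and draw $w_i\sim\mathrm{Cor}(y_{u_i})$ independently for $i\ge1$. Given $\Lambda$, the tags, and these observations, a polynomial-size circuit distinguishes $y_{u_0}$ from an independent copy of $\mathsf Y$ with advantage at most $(t+1)^2/N+\mathrm{negl}(k)$.

*Proof.* The tags are distinct except with probability $(t+1)^2/N$. For any fixed distinct tags, apply Theorem 6 with $u^*=u_0$. ∎

## 4. Consequences for Label Corruption

### 4.1 A Class for Every Score

Let $\psi\colon Y\times V\to[-1,1]$ be a rational table. Consider the game in which $\mathrm{Gen}$ is uniform on $Y$ up to error $O(2^{-k})$ and $\mathrm{Sc}=\psi$. Guesses are read as elements of $V$ through a fixed surjection.

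Instances encode pairs $(\Lambda',u)$ of a circuit and a tag as binary strings of length (1). Fix a default label $y_\circ$. For each key $F$ and each possible obfuscation $\Lambda$ of its lock, define
$$c_{F,\Lambda}(x)=\begin{cases}y_u&\text{if }x=(\Lambda,u),\\ y_\circ&\text{otherwise.}\end{cases}$$
Let $\mathcal C_\psi$ contain these functions for all parameter pairs $(K,k)$. They have circuits of size $\mathrm{poly}(n)$.

**Proposition 8.** Suppose Assumption 2 holds.

1. Let $\kappa\colon Y\rightsquigarrow V$ have distinct rows, and suppose that $\gamma=\min_y\sum_v\kappa(y,v)\psi(y,v)>0$. Then $\mathcal C_\psi$ is efficiently learnable under $\kappa$.
2. Let $a>0$, and let $\lambda_n\colon Y\rightsquigarrow W$ be kernels. For uniform $\mathsf Y$ and $\mathsf W\sim\lambda_n(\mathsf Y)$, suppose that
$$\mathbb E[\psi(\mathsf Y,v)\mid\mathsf W]\le n^{-a}\quad\text{almost surely, for every }v.\tag{6}$$
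Then, for every $e\ge1$, no algorithm running in time $n^e$ under $\lambda_n$ has expected accuracy at least $1/|Y|+n^{-e}$ for all targets in $\mathcal C_\psi$ and all distributions. In particular, $\mathcal C_\psi$ is not efficiently learnable under $\lambda_n$.

*Proof.* (1) We first show how to select among candidate hypotheses. Let $\beta>0$ be the least squared Euclidean distance between two rows of $\kappa$. For a corrupted example $(\mathsf X,\mathsf V)$,
$$\mathbb E\|\kappa(h(\mathsf X),\cdot)-\mathbf 1_{\mathsf V}\|^2=\mathrm{const}+\mathbb E\|\kappa(h(\mathsf X),\cdot)-\kappa(c(\mathsf X),\cdot)\|^2.$$
The last term lies between $\beta\,\mu(h\ne c)$ and $2\mu(h\ne c)$. Put $\varepsilon_1=\beta\varepsilon/4$. Estimate the left side to within $\varepsilon_1$ for each candidate, using fresh examples, and take the minimizer. If some candidate has error at most $\varepsilon_1$, the selected one has error at most $\varepsilon$.

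For bounded $k$ there are finitely many targets, and we use them all as candidates. Otherwise we may assume $\delta\le\gamma/2$. Draw $m=\lceil CT/\varepsilon_1\rceil^2$ examples, for a large constant $C$, and form two kinds of candidates.

- For each $\Lambda'$ that occurs with at least $T$ distinct tags, take the first $T$ such tags and the observed labels at their first occurrences. On $(\Lambda',u)$, the candidate submits these to $\Lambda'$ with query $u$ and returns the answer. It returns $y_\circ$ on other instances, or if the answer is not a label.
- One further candidate memorizes. On an instance seen at least $\sqrt m$ times, it returns the label whose row of $\kappa$ is closest to the observed frequencies. Elsewhere it returns $y_\circ$.

Let $\Lambda$ belong to the target. Call $(\Lambda,u)$ *light* if its mass is below $\varepsilon_1/(2T)$, and *heavy* otherwise.

Suppose the light instances have total mass above $\varepsilon_1$. Until $T$ of them have appeared, each draw gives a new one with probability at least $\varepsilon_1/2$. So $\Lambda$ occurs with $T$ distinct tags with probability at least $0.99$. Given the instances, the submitted scores are independent with means at least $\gamma$. The lock thus opens except with probability $e^{-\gamma^2T/8}$, and the corresponding candidate equals the target.

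Suppose instead that the light instances have mass at most $\varepsilon_1$. By Chernoff and union bounds, with probability at least $0.99$ every heavy instance appears at least $\sqrt m$ times and every memorized label is correct. The memorizing candidate then errs only on light instances.

Since $T\le n^2$, the running time is $\mathrm{poly}(n,1/\varepsilon)$, with one exponent for all $K$.

(2) Choose $K\ge4e(e_1+1)$ with $2^{K+1}\ge1/a$. Then $N\ge n^{4e}$ and $n^{-a}\le1/k$.

Let $\mathrm{Obs}$ sample $\mathsf W$, and let $\mathrm{Hid}$ sample $\mathsf Y$ from its posterior given that value, both up to error $O(2^{-k})$. This gives (B1). By (6), the expected score is at most $1/k+O(2^{-k})\le\delta/4$, which gives (B2). Hence $\lambda_n$ is blind.

Draw $F$ and $\Lambda$ at random, and let $\mu$ be uniform on $\{(\Lambda,u):u\in U\}$. The algorithm uses at most $n^e$ examples. By Corollary 7, its expected accuracy is at most
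$$1/|Y|+4n^{-2e}+\mathrm{negl}(k).$$
For large $k$, this is less than $1/|Y|+n^{-e}$. Finally, an efficient learner run with $\varepsilon=0.1$ would have expected accuracy at least $0.81$. ∎

### 4.2 The Noise Hierarchy

**Theorem 9.** Suppose Assumption 2 holds, and let $\eta^*\in(0,1/2]$ be rational. There is a class of polynomial-size Boolean circuits with the following properties under random classification noise.

1. It is efficiently learnable, over every distribution, at each fixed rate $\eta<\eta^*$.
2. Let $a>0$, and let $\eta_n\in[0,1/2]$ satisfy $\eta_n\ge\eta^*-n^{-a}$. At rate $\eta_n$, no polynomial-time learner achieves expected accuracy $1/2+1/\mathrm{poly}(n)$ for all targets and distributions.

*Proof.* Take $Y=V=\{\pm1\}$ and $\psi(y,v)=(yv-1+2\eta^*)/2$. At rate $\eta$, the expected score of the observed label is $\eta^*-\eta$ for either value of $y$. At rate $\eta_n$, the left side of (6) is at most $\eta^*-\eta_n\le n^{-a}$. Apply Proposition 8. ∎

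For $\eta^*<1/2$, this rules out boosting from one constant rate to any larger one. For $\eta^*=1/2$, the class tolerates every constant rate but has no learner whose time is polynomial in $n$ and $1/(1-2\eta)$.

### 4.3 The Order of Label Corruptions

**Theorem 10.** Suppose Assumption 2 holds. Let $\kappa\colon Y\rightsquigarrow V$ have distinct rows, and let $\lambda\colon Y\rightsquigarrow W$ have positive entries. As a label corruption, $\lambda$ can replace $\kappa$ efficiently if and only if $\kappa$ is a reweighted garbling of $\lambda$.

*Proof.* A reweighted garbling is a solution of
$$\alpha_y\,\kappa(y,v)=\sum_w\lambda(y,w)G(w,v)\quad\text{for all }y,v,\tag{7}$$
with all $\alpha_y>0$ and $G\ge0$.

Suppose such a solution exists. We may take it rational and scale it so that the row sums of $G$ are at most one. Given an example $(x,w)$, output $(x,v)$ with probability $G(w,v)$, and discard the example with the remaining probability.

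By (7), the outputs are $\kappa$-corrupted examples from the distribution $\mu'(x)\propto\alpha_{c(x)}\mu(x)$. A constant fraction of the examples is kept, and $\mu'\ge(\min_y\alpha_y)\mu$. It suffices to run the $\kappa$-learner with accuracy $\varepsilon\min_y\alpha_y$.

For the converse, consider the following linear system in $\psi$:
$$\sum_v\kappa(y,v)\psi(y,v)\ge1\quad\text{for all }y,\qquad\sum_y\lambda(y,w)\psi(y,v)\le0\quad\text{for all }w,v.$$
If it is infeasible, Farkas's lemma gives a solution of (7) with $\alpha,G\ge0$ and $\alpha\ne0$. Then $G\ne0$. Summing (7) over $v$ and using $\lambda>0$ shows that every $\alpha_y$ is positive.

Hence the system is feasible whenever $\kappa$ is not a reweighted garbling of $\lambda$. Scale a rational solution into $[-1,1]$. By Proposition 8, $\mathcal C_\psi$ is efficiently learnable under $\kappa$ and not under $\lambda$. ∎

**Corollary 11.** In Theorem 10, let $Y=\{0,1\}$ and let $\kappa$ also have positive entries. Then $\lambda$ can replace $\kappa$ efficiently if and only if $\omega(\lambda)\ge\omega(\kappa)$, where
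$$\omega(\kappa)=\max_{v,v'}\frac{\kappa(0,v)\,\kappa(1,v')}{\kappa(1,v)\,\kappa(0,v')}.$$

*Proof.* View the columns as vectors in the positive quadrant. Equation (7) says that the slope of each column of $\mathrm{diag}(\alpha)\kappa$ lies between the extreme slopes of the columns of $\lambda$. The choice of $\alpha$ multiplies all slopes of $\kappa$ by an arbitrary common factor. A solution thus exists exactly when the ratio of extreme slopes, which is $\omega$, is no larger for $\kappa$ than for $\lambda$. ∎

For example, symmetric noise of rate $0.1$ and class-conditional noise with rates $(0.01,0.55)$ both have $\omega=81$. They admit exactly the same efficiently learnable classes, although neither is a garbling of the other. Symmetric noise of rate $0.11$ admits strictly fewer.

## 5. Consequences for Attribute Corruption

When all $n$ attributes are corrupted, a rule that discards each symbol with constant probability keeps an exponentially small fraction of the examples. Accordingly, reweighting disappears from the criterion.

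**Theorem 12.** Let $\kappa\colon Z\rightsquigarrow V$ have distinct rows, and let $\lambda\colon Z\rightsquigarrow W$. Regard both as attribute corruptions, with clean labels in $\{0,1\}$.

1. Under Assumption 2, $\lambda$ can replace $\kappa$ efficiently if and only if $\kappa$ is a garbling of $\lambda$.
2. Unconditionally, $\lambda$ can replace $\kappa$ statistically if and only if $\lambda$ is less noisy than $\kappa$.

### 5.1 The Computational Order

*Proof of Theorem 12(1).* If $\kappa=\lambda G$, apply $G$ to every attribute and run the $\kappa$-learner.

Otherwise, a rational table $\psi$ strictly separates $\kappa$ from the polytope of garblings of $\lambda$. Let $\mathsf Z$ be uniform, let $\mathsf V,\mathsf W$ be its corruptions, and put
$$\psi^*(w)=\max_v\mathbb E[\psi(\mathsf Z,v)\mid\mathsf W=w].$$
The largest expected score of a garbling of $\lambda$ is $\mathbb E\psi^*(\mathsf W)$. After shifting and scaling, we may therefore assume
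$$|\psi|\le1,\qquad \mathbb E\psi^*(\mathsf W)<0<2\gamma:=\mathbb E\psi(\mathsf Z,\mathsf V).$$

**The class.** Let $d=\sqrt k$. The sampler $\mathrm{Gen}$ draws $(r,b)$ uniformly from $Z^d\times\{0,1\}$. It resets $b$ to $0$ unless
$$\frac1d\sum_i\sum_v\kappa(r_i,v)\psi(r_i,v)\ge\gamma.\tag{8}$$
The reset has probability $e^{-\Omega(d)}$. Here and below, $k$ random bits sample $d$ independent symbols up to negligible error. For a guess $v\in V^d$, the score is $\frac1d\sum_i\psi(r_i,v_i)$. Write $y_u=(r_u,b_u)$.

Fix two symbols $z_0,z_1\in Z$. The instance $x^u\in Z^n$ spells the bits of $(\Lambda,u)$ in these symbols, repeating each bit $k$ times. It continues with $r_u$ and fixed padding up to length (1). The target equals $1$ exactly on $\{x^u:b_u=1\}$. As before, the class contains these targets for all $K,k,F,\Lambda$.

**Hardness under $\lambda$.** Let $\mathrm{Cor}$ apply $\lambda$ to each coordinate of $r$ and leave $b$ unchanged. We check that it is blind.

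Let $\mathrm{Obs}$ draw $w_1,\dots,w_d$ independently from the law of $\mathsf W$, together with a uniform bit $b$. If $\sum_i\psi^*(w_i)>0$, which has probability $e^{-\Omega(d)}$, it substitutes a fixed string whose sum is nonpositive. Let $\mathrm{Hid}$ copy $b$ and draw each $r_i$ from the posterior given $w_i$. Then (B1) and (B2) hold.

Take $\mu$ uniform on $\{x^u:u\in U\}$. A corrupted example can be generated from $\Lambda$, $u$ and $\mathrm{Cor}(y_u)$. A clean test instance is determined by $\Lambda$, $u_0$ and $r_{u_0}$. In an independent copy of $\mathsf Y$, the bit $b$ is negligibly close to uniform given $r$.

Given a learner with running time $n^e$, choose $K$ so that $N\ge n^{4e}$. Corollary 7 bounds its expected accuracy by $1/2+o(1)$.

**Learning under $\kappa$, for large $k$ and $\varepsilon>1/N$.** Draw $m=\lceil CT/\varepsilon\rceil^2$ examples and keep the positive ones. Since $\kappa$ has distinct rows, $k$ independent corruptions of a symbol identify it except with probability $e^{-\Omega(k)}$. Since $mn=2^{O(\sqrt k)}$, we recover $(\Lambda,u)$ from all positive examples with probability $1-o(1)$.

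If $T$ distinct tags occur, submit the corrupted strings $r_u$ from their first occurrences. Given the clean instances, these scores are independent, with means at least $\gamma\ge2\delta$ by (8). The lock opens with probability $1-o(1)$. It then returns $(r_u,b_u)$ for any query $u$, which gives a circuit for the target.

If fewer tags occur, recover $x^u$ for each tag seen at least $k$ times, and output the indicator of these points. The dichotomy of Proposition 8 applies. If the positive points of mass below $\varepsilon/(2T)$ have total mass above $\varepsilon$, then $T$ tags occur with probability at least $0.99$. Otherwise those points cost at most $\varepsilon$, and all other positive points are recovered with probability at least $0.99$.

**Learning under $\kappa$, for bounded $k$ or $\varepsilon\le1/N$.** We may now spend time $\mathrm{poly}(N,n,1/\varepsilon)$. The rows of $z_0$ and $z_1$ are linearly independent. Hence there are functions $\theta_0,\theta_1\colon V\to\mathbb Q$ with
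$$\sum_v\kappa(z_{l'},v)\theta_l(v)=\mathbf 1\{l=l'\}.$$
For each bit of a tag $u$, apply the corresponding $\theta_l$ to the first observed copy in that bit's position. Let $\Theta_u$ be the product of these values, so that $|\Theta_u|\le N^{O(1)}$.

Put $\mu_u=b_u\mu(x^u)$, and let $\mathsf L$ be the label of an example. Independence of the attribute corruptions gives
$$\mathbb E[\mathsf L\,\Theta_u]=\mu_u,\qquad \mathbb E[\mathsf L\,\Theta_u\mathbf 1_{\mathsf V_i}]=\mu_u\,\kappa(x^u_i,\cdot)$$
for every coordinate $i$ not used in $\Theta_u$. The coordinates that are used are determined by $u$.

Estimate all these expectations to within a small constant times $\varepsilon/N$. For each $u$ whose estimated mass exceeds $\varepsilon/(2N)$, the estimates identify $x^u$, and this point is positive. Output the indicator of these points. It misses mass at most $N\cdot\varepsilon/N=\varepsilon$. ∎

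### 5.2 The Statistical Order

This part combines two classical facts: the less-noisy order tensorizes, and its failure permits wiretap coding.

*Proof of Theorem 12(2).* Suppose that $\lambda$ is less noisy than $\kappa$, and that a class is statistically learnable under $\kappa$. By amplification, $\mathrm{poly}(n,1/\varepsilon)$ examples give expected error at most $\varepsilon'=\varepsilon^2/100$.

Fix a finitely supported prior on $(c,\mu)$. Let $(\mathsf X,\mathsf L)$ be a clean test example, and let $S_\kappa,S_\lambda$ be training samples of this size. Replace $\kappa$ by $\lambda$ in one attribute of one example at a time. Conditionally on $\mathsf X$ and all other observations, the less-noisy inequality applies with $\mathsf A=\mathsf L$. So no replacement increases the conditional entropy of $\mathsf L$. Fano's inequality then gives, in bits,
$$H(\mathsf L\mid\mathsf X,S_\lambda)\le H(\mathsf L\mid\mathsf X,S_\kappa)\le H_2(\varepsilon')\le2\sqrt{\varepsilon'}.$$

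Since $\min(p,1-p)\le H_2(p)/2$, the Bayes error under $\lambda$ is at most $\varepsilon/10$ for every prior. There are finitely many deterministic learners at this length and sample size. The minimax theorem gives a randomized learner with expected error at most $\varepsilon/10$ for every $(c,\mu)$. Markov's inequality completes this direction.

Suppose now that $\lambda$ is not less noisy than $\kappa$. The wiretap channel with receiver $\kappa$ and eavesdropper $\lambda$ then has positive secrecy capacity (Csiszár and Körner, 1978). Below capacity, error and leakage can be made exponentially small (Hayashi, 2006). In particular, for some $\zeta>0$ and all large $n$, there are distributions $P_0,P_1$ on $Z^n$ such that:

- a test recovers $b$ from $P_b\kappa^{\otimes n}$ with error at most $e^{-\zeta n}$, for each $b$;
- $P_0\lambda^{\otimes n}$ and $P_1\lambda^{\otimes n}$ are within $e^{-\zeta n}$ in total variation.

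Let $E_b$ be the set of $x$ whose $\kappa$-corruption makes the test return $b$ with probability at least $0.95$. These two sets are disjoint, and $P_b(E_b)\ge1-20e^{-\zeta n}$. Consider the class $\{\mathbf 1_{E_0},\mathbf 1_{E_1}\}$.

Under $\kappa$, draw $O(1/\varepsilon)$ examples and apply the test to the first positive one. Output the zero function if there is none. This learns the class.

Under $\lambda$, take $\mu=(P_0+P_1)/2$. The two targets disagree on mass $1-O(e^{-\zeta n})$, but their corrupted examples have laws within $O(e^{-\zeta n})$ of each other. Exponentially many examples are therefore needed. ∎

For an illustration, let $\kappa$ flip each binary attribute with probability $\nu<1/2$. Let $\lambda$ reveal each attribute with probability $p$ and erase it otherwise. Then $\lambda$ is less noisy than $\kappa$ exactly when $p\ge(1-2\nu)^2$, and $\kappa$ is a garbling of $\lambda$ exactly when $p\ge1-2\nu$ (El Gamal and Kim, 2011, Chapter 5). Between these thresholds, missing attributes can replace noisy ones statistically but not efficiently.

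## 6. Conclusions

We compared corruptions by the classes that remain learnable under them. Under Assumption 2, and for the kernels covered by our theorems, we reached the following conclusions.

- The rate of random classification noise is a strict computational resource. Tolerance of one rate implies tolerance of no higher rate.
- An unbiased corrected loss does not yield an efficient mitigation. A corruption can be exchanged for another across all classes only when its examples can simulate the other's, up to reweighting for labels.
- Label and attribute corruption obey different orders. For attributes, limiting time and limiting examples lead to two different classical comparisons of experiments.

### 6.1 Limitations and Future Work

The computational lower bounds are conditional. Some assumption is necessary for Theorem 9, since $\mathrm P=\mathrm{NP}$ would make empirical risk minimization over circuits efficient. We do not know whether obfuscation can be avoided, or whether a natural class has a threshold strictly between $0$ and $1/2$.

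Our characterizations concern realizable problems and the simple corruptions in the taxonomy of Iacovissi et al. (2026). Label kernels $\lambda$ with zero entries, dependent corruptions, and agnostic problems remain to be classified.

## References

- D. Angluin and P. Laird. Learning from noisy examples. *Machine Learning*, 2, 1988.
- D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 24, 1953.
- G. Blanc, Y. Huang, T. Malkin, and R. Servedio. Is nasty noise actually harder than malicious noise? arXiv:2511.09763, 2025.
- A. Blum, A. Kalai, and H. Wasserman. Noise-tolerant learning, the parity problem, and the statistical query model. *Journal of the ACM*, 50, 2003. arXiv:cs/0010022.
- M. Bun and M. Zhandry. Order-revealing encryption and the hardness of private learning. *TCC*, 2016.
- I. Csiszár and J. Körner. Broadcast channels with confidential messages. *IEEE Transactions on Information Theory*, 24, 1978.
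- A. El Gamal and Y.-H. Kim. *Network Information Theory*. Cambridge University Press, 2011.
- V. Guruswami and M. Sudan. Improved decoding of Reed–Solomon and algebraic-geometry codes. *IEEE Transactions on Information Theory*, 45, 1999.
- M. Hayashi. General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. *IEEE Transactions on Information Theory*, 52, 2006.
- L. Iacovissi, N. Lu, and R. C. Williamson. Corruptions of supervised learning problems: Typology and mitigations. *JMLR*, 27, 2026. arXiv:2307.08643.
- Y. Ishai, A. Jain, P. Lou, A. Sahai, and M. Zhandry. Computational wiretap coding from indistinguishability obfuscation. *CRYPTO*, 2023.
- Y. Ishai, A. Korb, P. Lou, and A. Sahai. Beyond the Csiszár–Körner bound: Best-possible wiretap coding via obfuscation. *CRYPTO*, 2022.
- A. Jain, H. Lin, and A. Sahai. Indistinguishability obfuscation from well-founded assumptions. *STOC*, 2021.
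- M. Kearns. Efficient noise-tolerant learning from statistical queries. *Journal of the ACM*, 45, 1998.
- J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.
- N. Natarajan, I. Dhillon, P. Ravikumar, and A. Tewari. Learning with noisy labels. *NeurIPS*, 2013.
- A. Sahai and B. Waters. How to use indistinguishability obfuscation: Deniable encryption, and more. *STOC*, 2014.
- B. van Rooyen and R. C. Williamson. A theory of learning with corrupted labels. *JMLR*, 18, 2018.
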